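\documentclass[a4paper,10pt]{article}
\usepackage[english]{babel}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{defin}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rema}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Cg}{C^\gamma_{\mathcal{A}}(A)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the functional worst risk decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor fitted in one environment is often used in another, where the distribution of the data has shifted. For linear structural equation models (SEMs), the worst risk over a set of future shifts can be written in terms of observed risks. Kennerberg and Wit extended this decomposition to functional SEMs by a long finite-dimensional approximation argument. We derive it by expanding one square and applying Parseval's identity. The original statement needs a correction: its closure hypothesis is too weak, as we show by example, and we prove the theorem under the hypothesis that the original proof actually uses. We also give a necessary and sufficient condition for the decomposition, which covers every case in which the original conclusion is true.
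\end{abstract}

\section{Introduction}

A small risk on the training distribution says little about a predictor once that distribution changes. Causal models offer a way to describe such changes, by keeping the mechanism fixed and perturbing its inputs. \cite{icp} and \cite{dantzig} used invariance across perturbed environments to identify causal parameters. \cite{anchor} introduced \emph{anchor regression}, whose criterion equals the worst risk over additive shifts with dominated second moments. In \emph{causal regularization}, \citet[Lemma 1]{kania} expressed this worst risk through the risks in two observed environments.

In finite dimensions such identities have short proofs. The residual is a fixed linear form in the sum of shift and noise, the cross term has mean zero, and the second moment constraint is applied to that form; see for instance \citet[Proposition 2]{kw23}. \cite{durand} treated vector responses by regarding the loss as a linear form, such as a trace, in the covariance matrix. More recently, \citet[Proposition 3]{berarducci} obtained a decomposition from second moment matrices alone, without a structural model.

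For functional data, the decomposition is the main result of \citet[Theorem 3.7]{kw}. Their proof consists of a continuity lemma, proved by approximation with simple random elements, and seven steps, in which the processes are expanded in scores, the solution operator is replaced by matrices, and the resulting errors are estimated. \citet[Theorem 2.7]{k26} gives a related extremal principle under covariance domination, and the proof outlined there again passes through finite-dimensional compressions of the covariance kernels. We know of no earlier proof of the functional decomposition that avoids this reduction.

Our purpose is to show that no reduction is needed. The residual is a bounded operator $L$ applied to the sum of shift and noise. For an ON-basis $\{\phi_k\}$ of the response space, each $L^*\phi_k$ is an admissible test function in the second moment constraint, and summing over $k$ gives the required bound. The strategy is that of the finite-dimensional papers above, and the summation is the standard trace formula for second moments in a Hilbert space \citep[Chapter 1]{bosq}. Section~\ref{sec:model} recalls the model, and Section~\ref{sec:wr} states the decomposition with a corrected closure hypothesis. Section~\ref{sec:counter} shows that the original statement is false without a correction, and Section~\ref{sec:exact} determines exactly when its conclusion holds. The proof of the decomposition is in Appendix~\ref{app:main}. It uses neither Section~\ref{sec:closure} nor any result of the papers cited above.

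\section{Functional structural equation models}
\label{sec:model}

We work in the setting of \cite{kw}.

\subsection{The structural system}

Fix $T_1<T_2$ and $p\ge1$, and let $H$ be the real Hilbert space $L^2([T_1,T_2])$. Powers of $H$ carry the sum inner product. On a probability space $(\Omega,\mathcal F,\mathbb P)$, let $\cV$ be the space of random elements $U$ of $H^{p+1}$ with
\[
\norm{U}_{\cV}^2=\E\norm{U}^2<\infty .
\]
A bar over a subset of $\cV$ denotes closure in this norm.

The system is specified by a possibly unbounded operator $\cT$ in $H^{p+1}$. The range of $I-\cT$ is assumed to be a dense Lusin subspace, on which $(I-\cT)^{-1}$ is defined, linear and bounded. We write $\cS$ for the continuous extension of this inverse to $H^{p+1}$, and $\tilde{\cV}$ for the subspace of those $U\in\cV$ that lie in the range of $I-\cT$ almost surely. Our proofs use only that $\cS$ is bounded and linear.

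\subsection{Environments and their risks}

Fix a noise $\epsilon\in\tilde{\cV}$ with $\E[\epsilon]=0$. For a shift $U\in\cV$, let $\epsilon_U$ be a copy of $\epsilon$ that is independent of $U$, on an extension of the probability space. We write $\E$ for expectation on the extension as well. The target $Y^U\in H$ and the covariates $X^U\in H^p$ of the shifted environment are
\[
(Y^U,X^U)=\cS(U+\epsilon_U).
\]
When $U\in\tilde{\cV}$, they solve $(Y^U,X^U)=\cT(Y^U,X^U)+U+\epsilon_U$. Two environments are observed: the observational one, with $U=0$ and label $O$, and one with a fixed shift $A\in\cV$.

A regression kernel $\beta=(\beta_1,\dots,\beta_p)\in L^2([T_1,T_2]^2)^p$ defines the residual map $M_\beta:H\times H^p\to H$,
\[
M_\beta(y,x)(t)=y(t)-\sum_{i=1}^p\int_{[T_1,T_2]}\beta_i(t,\tau)x_i(\tau)\,d\tau .
\]
By the Cauchy--Schwarz inequality, $\norm{M_\beta}\le1+\norm{\beta}$. The risk of $\beta$ under the shift $U$ is
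\begin{equation}\label{risk}
R_U(\beta)=\E\norm{M_\beta(Y^U,X^U)}^2=\E\norm{M_\beta\cS(U+\epsilon_U)}^2 .
\end{equation}
The pooled risk and the risk difference are $R_+=R_A+R_O$ and $R_\Delta=R_A-R_O$.

\section{Functional worst risk decomposition}
\label{sec:wr}

The future environments are those whose shifts are at most $\gamma$ times as strong as $A$ in every direction.

\begin{defin}\label{def:shift} {\bf Shift set.}
Given $A\in\cV$, a class $\cA\subseteq\cV$ and $\gamma>0$, put
\[
\Cg=\left\{U\in\cA:\ \E\left[\ip{U}{g}^2\right]\le\gamma\,\E\left[\ip{A}{g}^2\right]\text{ for all }g\in H^{p+1}\right\}.
\]
\end{defin}

This is Definition 3.2 of \cite{kw}, which is written with the matrix kernel $K_U(s,t)=(\E[U_s(i)U_t(j)])_{i,j}$.\footnote{We correct two misprints: the order of the indices below the diagonal in their display of $K_A$, and the space of kernels $\beta$ in their Theorem 3.7, where the square on $[T_1,T_2]$ is missing.} Indeed,
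\[
\int_{[T_1,T_2]^2}g(s)K_U(s,t)g(t)^T\,ds\,dt=\E\left[\ip{U}{g}^2\right]
\]
by Fubini's theorem, the corresponding absolute integral being at most $\norm{g}^2\norm{U}_{\cV}^2$. We can now state the main theorem, with the convention $\sup\emptyset=-\infty$.

\begin{thm}\label{thm:main} {\bf Worst risk decomposition.}
Let $A\in\cV$, $\cA\subseteq\cV$ and $\gamma>0$. If $\sqrt\gamma A\in\overline{\Cg}$, then every $\beta\in L^2([T_1,T_2]^2)^p$ satisfies
\begin{equation}\label{WR}
\sup_{U\in\Cg}R_U(\beta)=\frac12R_+(\beta)+\left(\gamma-\frac12\right)R_\Delta(\beta).
\end{equation}
The inequality $\le$ holds without the closure hypothesis.
\end{thm}

\begin{rema}\label{rem:hyp}
\cite{kw} assume only that $\sqrt\gamma A\in\overline{\cA}$. Step 7 of their proof, however, selects elements of $\Cg$ arbitrarily close to $\sqrt\gamma A$. That is the hypothesis of Theorem~\ref{thm:main}, and it does not follow from theirs.
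\end{rema}

The shift $\sqrt\gamma A$ meets the constraint of Definition~\ref{def:shift} with equality, so it lies in the shift set of any class that contains it. This gives the following.

\begin{corollary}\label{cor}
Let $A\in\cV$, $\gamma>0$ and $\sqrt\gamma A\in\overline{\cA}$. Then \eqref{WR} holds with $\overline{\cA}$ in place of $\cA$. It holds for $\cA$ itself if $\sqrt\gamma A\in\cA$, in particular if $\cA$ is closed, or if $\cA=\tilde{\cV}$ and $A\in\tilde{\cV}$.
\end{corollary}

\section{The closure condition}
\label{sec:closure}

In this section we show that the hypothesis had to be changed, and then characterize the classes $\cA$ for which the decomposition holds.

\subsection{Counterexamples to the original statement}
\label{sec:counter}

A class may approach $\sqrt\gamma A$ entirely from outside the constraint.

\begin{ex}\label{ex1}
Take $[T_1,T_2]=[0,1]$, $p=1$ and $\cT=0$, so that $\cS=I$. Let $A$ be the deterministic shift $(f,0)$ with $f=\sqrt2\,1_{[0,1/2]}$. Then $M_\beta A=f$ and the noise is centered, so $R_\Delta(\beta)=\norm{f}^2=1$ for every $\beta$. The class
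\[
\cA=\{0\}\cup\{cA:c>\sqrt\gamma\}
\]
has $\sqrt\gamma A$ in its closure, while the test function $g=A$ shows that $\Cg=\{0\}$. The left side of \eqref{WR} is therefore $R_O(\beta)$, and the right side is $R_O(\beta)+\gamma$.
\end{ex}

The same failure occurs for the natural class $\tilde{\cV}$.

\begin{ex}\label{ex2}
Keep $A$ as above, but restrict $\cT=0$ to the domain $C([0,1])^2$, and take any centered noise in $\cV$ with continuous paths. The range of $I-\cT$ is dense, and it is Lusin as a continuous injective image of a separable Banach space. Again $\cS=I$. Let $\cA=\tilde{\cV}$, whose closure contains $\sqrt\gamma A$. If $U\in\Cg$, then $\ip{U}{g}=0$ almost surely for each $g\perp A$. Letting $g$ run through a countable ON-basis of $A^\perp$ shows that $U$ is almost surely a multiple of $A$. No nonzero multiple of $f$ has a continuous representative, so $\Cg=\{0\}$, and the two sides of \eqref{WR} again differ by $\gamma$.
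\end{ex}

Both examples contradict Theorem 3.7 of \cite{kw} as stated, and also, in view of Corollary~\ref{cor}, their Corollary 3.9. The second contradicts their Corollary 3.8, which becomes correct if $A\in\tilde{\cV}$ is assumed.

\subsection{A necessary and sufficient condition}
\label{sec:exact}

Whether the decomposition holds is decided by a single number, the largest mean square effect that an admissible shift can have on the system.

\begin{thm}\label{thm:exact}
Let $A\in\cV$, $\cA\subseteq\cV$ and $\gamma>0$. Then \eqref{WR} holds for every $\beta\in L^2([T_1,T_2]^2)^p$ if and only if
\begin{equation}\label{energy}
\sup_{U\in\Cg}\norm{\cS U}_{\cV}^2=\gamma\norm{\cS A}_{\cV}^2 .
\end{equation}
\end{thm}

Any valid hypothesis for the decomposition must therefore imply \eqref{energy}. The proof is in Appendix~\ref{app:exact}.

\section{Conclusion}

The functional worst risk decomposition follows from the same two facts as its finite-dimensional counterpart: the shift and the noise contribute separately to the risk, and domination of second moments is preserved by bounded linear maps. The first fact, identity \eqref{split} below, replaces the continuity lemma and Steps 5 and 6 of the original proof. The second, inequality \eqref{parseval}, replaces the estimates of Step 7 and makes the approximations of Steps 1--4 unnecessary. The proof of Theorem~\ref{thm:main} applies unchanged to any bounded linear predictor between separable Hilbert spaces.

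\appendix

\section{Proofs}

Throughout, $\{\phi_k\}_{k\ge1}$ is an arbitrary ON-basis of $H$.

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

\begin{proof}
Fix $\beta$ and let $L=M_\beta\cS$, a bounded operator from $H^{p+1}$ to $H$.

\medskip\noindent
\textbf{Step 1: Separate the shift from the noise.}
For $U\in\cV$, the elements $LU$ and $L\epsilon_U$ are independent and square integrable, and the second has mean zero. Hence $\E\ip{LU}{L\epsilon_U}=0$ by Fubini's theorem. Since $\epsilon_U$ has the law of $\epsilon$, expanding the square in \eqref{risk} gives
\begin{equation}\label{split}
R_U(\beta)=R_O(\beta)+\E\norm{LU}^2 .
\end{equation}
In particular $R_\Delta(\beta)=\E\norm{LA}^2$, and the right side of \eqref{WR} equals $R_O(\beta)+\gamma R_\Delta(\beta)=R_{\sqrt\gamma A}(\beta)$.

\medskip\noindent
\textbf{Step 2: Maximize over the shift set.}
Let $U\in\Cg$. By Parseval's identity, monotone convergence and Definition~\ref{def:shift} with $g=L^*\phi_k$,
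\begin{equation}\label{parseval}
\E\norm{LU}^2=\sum_k\E\left[\ip{U}{L^*\phi_k}^2\right]
\le\gamma\sum_k\E\left[\ip{A}{L^*\phi_k}^2\right]=\gamma\,\E\norm{LA}^2 .
\end{equation}
Thus $R_U(\beta)\le R_{\sqrt\gamma A}(\beta)$, which is the inequality $\le$ in \eqref{WR}. Under the closure hypothesis there are $U_n\in\Cg$ with $U_n\to\sqrt\gamma A$ in $\cV$. As $L$ is bounded, $LU_n\to\sqrt\gamma LA$ in mean square, so $R_{U_n}(\beta)\to R_{\sqrt\gamma A}(\beta)$ by \eqref{split}. This proves equality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}
\label{app:exact}

The kernel in Step 3 below was suggested by von Neumann's theorem on operator ranges with trivial intersection \citep[see][]{fw}, which is not itself needed.

\begin{proof}
If $\Cg$ is empty, both conditions fail, so assume it is not. For $U\in\Cg$ and $h\in H^{p+1}$ put
\[
q(h)=\gamma\,\E\left[\ip{\cS A}{h}^2\right],\qquad d_U(h)=q(h)-\E\left[\ip{\cS U}{h}^2\right].
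\]
These are bounded quadratic forms, and $0\le d_U\le q$ by Definition~\ref{def:shift} with $g=\cS^*h$. Hence $\sqrt{d_U}$ is a seminorm. For any sequence $\{U_n\}$ in $\Cg$, so is
\[
\rho(h)=\limsup_{n\to\infty}\sqrt{d_{U_n}(h)},
\]
and $\rho$ is continuous because $\rho\le\sqrt q$. Call the sequence \emph{saturating} if $\rho=0$. By continuity it suffices that $\rho$ vanishes on an ON-basis. We show that each of the two conditions is equivalent to the existence of a saturating sequence.

\medskip\noindent
\textbf{Step 1: A saturating sequence gives both conditions.}
Let $\{e_m\}$ be an ON-basis of $H^{p+1}$. Parseval's identity and \eqref{split} give
\begin{align}
\gamma\norm{\cS A}_{\cV}^2-\norm{\cS U}_{\cV}^2&=\sum_m d_U(e_m),\label{gap1}\\
R_{\sqrt\gamma A}(\beta)-R_U(\beta)&=\sum_k d_U(M_\beta^*\phi_k).\label{gap2}
\end{align}
The terms are nonnegative. They are dominated by those of the series with $q$ in place of $d_U$, whose sums $\gamma\norm{\cS A}_{\cV}^2$ and $\gamma R_\Delta(\beta)$ are finite. By dominated convergence, \eqref{gap1} and \eqref{gap2} tend to zero along a saturating sequence. This gives \eqref{energy}, and \eqref{WR} for every $\beta$.

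\medskip\noindent
\textbf{Step 2: Condition \eqref{energy} gives a saturating sequence.}
Choose $\{U_n\}$ along which \eqref{gap1} tends to zero. Then $\rho(e_m)=0$ for every $m$.

\medskip\noindent
\textbf{Step 3: The decomposition gives a saturating sequence.}
Since $\sum_kq(\phi_k,0)<\infty$, there are $k_1<k_2<\cdots$ with $\sqrt{q(\phi_{k_j},0)}\le4^{-j}$. Let $u_1,u_2,\dots$ list the vectors of an ON-basis of $H^p$, each infinitely often, and define
\[
\beta(t,\tau)=\sum_{j=1}^\infty2^{-j}\phi_{k_j}(t)u_j(\tau),
\]
a series that converges in $L^2([T_1,T_2]^2)^p$. Then $M_\beta^*\phi_k=(\phi_k,-b_k)$, where $b_{k_j}=2^{-j}u_j$ and $b_k=0$ for all other $k$.

By \eqref{WR} for this kernel, we may choose $\{U_n\}$ along which \eqref{gap2} tends to zero. Then $\rho(\phi_k,-b_k)=0$, so the triangle inequality gives $\rho(\phi_k,0)=\rho(0,b_k)$ for every $k$. Taking $k=k_j$,
\[
\rho(0,u_j)=2^j\rho(\phi_{k_j},0)\le2^{-j}.
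\]
Each basis vector occurs as $u_j$ for arbitrarily large $j$, so $\rho(0,u_j)=0$ for all $j$. It follows that $\rho(\phi_k,0)=\rho(0,b_k)=0$ for all $k$. Thus $\rho$ vanishes on an ON-basis of $H^{p+1}$, and $\{U_n\}$ is saturating.
\end{proof}

\end{document}
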